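\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myrem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\Real}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\e}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}

\title{Structural partial controllability of linear networks\\ with unilateral inputs is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural controllability theory determines from the graph of a linear network, without knowing its weights, whether the network can be controlled. We prove that no algorithmic criterion of this kind exists when a node subset has to be controlled, in continuous time, by unilateral inputs. Given a directed graph, a single nonnegative input and a node subset, it is undecidable whether some choice of the edge weights makes the subset controllable. This holds even if the only cycles of the graph are ten disjoint cycles of length two. As a consequence, no input placement algorithm, whatever its running time, can always use fewer than twice the minimum number of inputs. For signed graphs with several inputs, it is also undecidable whether the subset is controllable for almost all weights, and whether it is controllable for all weights. These questions are all decidable if the inputs are unconstrained, or if the subset is the whole network.
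\end{abstract}

\section{Introduction}

In models of gene regulation, power distribution or social influence, the pattern of the interactions is usually known far better than their strength. For this reason, much of network control rests on structural controllability, introduced by Lin \cite{Lin}, which asks whether some choice of the edge weights makes a given graph controllable. The answer can be read from the graph, it is the same for almost all weights, and it leads to efficient rules for placing the inputs \cite{Liu,Ramos}. Related theories ask for controllability under all weights with a prescribed zero pattern \cite{Mayeda} or sign pattern \cite{Johnson}.

Applications call for two departures from this setting. The first is that one often needs to steer only a subset of the nodes \cite{Murota,Gao}. The second is that many actuators are unilateral: a drug can be administered but not withdrawn, and a cable can pull but not push. Unilateral controllability of the whole state was characterized by Saperstone and Yorke \cite{Saperstone} and by Brammer \cite{Brammer}, and Lindmark and Altafini \cite{Lindmark} used this characterization to place inputs in networks. The two departures were combined, for known system matrices, by Eden et al.\ \cite{Eden}, who gave geometric conditions for positive output controllability. Ancona et al.\ \cite{Ancona} then posed the input placement problem for node subsets. They observed that structural methods are not available for unilateral inputs, and proposed a heuristic based on the Jordan form.

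Existing hardness results for constrained linear systems concern prescribed numerical matrices. Deciding whether an impulse response is nonnegative is NP-hard \cite{Bell}. Point-to-point reachability with convex input constraints is at least as hard as problems of Positivity or Skolem type \cite{Fijalkow,Dantam}. Undecidability has been established for discrete-time systems with nonconvex input sets \cite{Fijalkow} and for semigroups generated by several matrix exponentials \cite{Ouaknine}. None of these results says whether Lin's theorem has an analogue for node subsets and unilateral inputs.

In this paper we show that it has no effective analogue. Structural unilateral controllability of a node subset is equivalent to the halting problem, already for one input (Theorem~\ref{thm:main}). The instance is only a directed graph with some marked nodes, and contains no numerical data. It follows that replacing each unconstrained input by two opposite unilateral ones achieves the best approximation factor available to any structural placement algorithm (Corollary~\ref{cor:two}). It also follows that the weights needed for controllability admit no computable bound (Corollary~\ref{cor:weights}). We then prove that, for signed graphs with several inputs, controllability for almost all weights and for all weights are undecidable too (Theorem~\ref{thm:signed}).

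The proofs are reductions from Hilbert's tenth problem. Detecting integers by sine functions is an idea of Richardson \cite{Richardson}, and encoding polynomial inequalities by linear constraints is in the spirit of Mn\"ev's universality theorem \cite{Mnev}. The difficulty here is that a graph can neither fix a weight nor require two weights to be equal, and that controllability survives small changes of all the weights. We address it by building acyclic subnetworks in which the repeated integrals of one signal serve as a memory, so that the same unknown weight can be used many times in a computation.

\section{Preliminaries}

We denote by $\e_v$ the coordinate vector of node $v$, and inequalities between vectors are entrywise. A set of vectors \emph{positively spans} a space if every vector of the space is a finite nonnegative combination of them. For a function $f$ on $[0,\infty)$, we write $(If)(t)=\int_0^t f(\tau)\,d\tau$. We set $\psi_j(t)=t^j/j!$, so that $I\psi_j=\psi_{j+1}$, and $\sinc\theta=(\sin\theta)/\theta$, with $\sinc0=1$.

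For every integer polynomial $F$, the mean value theorem gives a computable positive integer $c_F$ such that the polynomial $L_F(y)=c_F(1+\|y\|_2^2)^{\deg F}$ satisfies
\begin{equation}\label{eq:lip}
|F(y')-F(y)|\le\delta L_F(y)\qquad\text{whenever }\|y'-y\|_\infty\le\delta\le1 .
\end{equation}

We call $D\in\mathbb Z[y_1,\dots,y_k]$ \emph{solvable} if it has a zero in positive integers. By the Davis--Putnam--Robinson--Matiyasevich theorem, the halting problem many-one reduces to solvability. This remains true for $k=9$, by a theorem of Matiyasevich whose proof appears in \cite{Jones}. We will use the following strict polynomial inequalities in real unknowns $y_1,\dots,y_k,\eps$, where $\Sigma=y_1+\dots+y_k$:
\begin{equation}\label{eq:dio}
y_i>\tfrac12,\qquad 0<\eps<\tfrac1{10},\qquad 5\eps\Sigma<\tfrac12,\qquad \pm D(y)+5\eps\Sigma L_D(y)<1 .
\end{equation}

\begin{mylem}\label{lem:round}
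If \eqref{eq:dio} holds and there are integers $\nu_i$ with $|\nu_i-y_i|\le5\eps y_i$ for all $i$, then $\nu$ is a zero of $D$ in positive integers. Conversely, if $\nu$ is such a zero, then $y=\nu$ satisfies \eqref{eq:dio} for all small $\eps>0$.
\end{mylem}
\begin{proof}
We have $\nu_i>y_i-1/2>0$. By \eqref{eq:lip}, the integer $D(\nu)$ has absolute value less than $1$. The converse is immediate.
\end{proof}

\section{Problem formulation}

Let $\G=(\V,\E)$ be a directed graph with $n$ nodes. A \emph{weighting} assigns a nonzero real number $w(u,v)$ to each edge $(u,v)$. It defines the network
\begin{equation}\label{eq:net}
\dot x(t)=Ax(t)+Bu(t),
\end{equation}
where $A_{vv'}=w(v',v)$ if $(v',v)\in\E$, and $A_{vv'}=0$ otherwise. We adopt the input model of \cite{Lindmark,Ancona} throughout.

\begin{assumption}\label{ass}
The input is piecewise continuous and nonnegative, and each column of $B$ is $\e_v$ or $-\e_v$ for some node $v$.
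\end{assumption}

For a nonempty subset $\V_s\subseteq\V$, let $C$ be the matrix that selects the states of its nodes.

\begin{mydef}
For a given weighting, $\V_s$ is \emph{unilaterally controllable} if, for every $x(0)\in\Real^n$ and $\bar x_s\in\Real^{|\V_s|}$, there are a time $T$ and an input such that $Cx(T)=\bar x_s$. It is \emph{structurally unilaterally controllable} if it is unilaterally controllable for some weighting.
\end{mydef}

Our main problem is to decide structural unilateral controllability from $(\G,B,\V_s)$. Unlike in Lin's setting, this property does not imply controllability for almost all weightings. For instance, a cycle of two nodes with one input is unilaterally controllable only if its two weights have opposite signs. We therefore also consider \emph{signed} graphs, whose weightings must respect a sign given on each edge, and ask whether $\V_s$ is unilaterally controllable for almost all, or for all, weightings.

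We need the following standard separation criterion; see \cite{Brammer,Eden} for results of this kind. Call $q\in\Real^n$ an \emph{obstruction} if $q\ne0$, $q$ vanishes outside $\V_s$, and $q^\T e^{At}B\ge0$ for all $t\ge0$.

\begin{mylem}\label{lem:obs}
For a given weighting, the following are equivalent:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\V_s$ is unilaterally controllable;
\item there is no obstruction;
\item the columns of $Ce^{At}B$, taken at finitely many rational times $t\ge0$, positively span $\Real^{|\V_s|}$.
\end{enumerate}
\end{mylem}
\begin{proof}
An obstruction gives $q^\T x(T)\ge0$ whenever $x(0)=0$, so (i) implies (ii). Under (ii), by continuity, the convex cone generated by the columns at all rational times lies in no closed half-space. It is therefore the whole space, and expressing the coordinate vectors and their negatives gives (iii).

Assume (iii), and let $T$ exceed all the times involved. Narrow input pulses steer $Cx(T)$ from $x(0)=0$ arbitrarily close to each of the columns. Positive spanning by a finite set is preserved by small perturbations. Hence the forced response at time $T$ takes every value, and (i) follows.
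\end{proof}

By (iii), the weightings that make $\V_s$ unilaterally controllable form an open set. Allowing zero weights, as Lin does, would thus not change the structural property.

\begin{myrem}\label{rem:dec}
With unconstrained inputs, $\V_s$ is controllable if and only if $C[B,AB,\dots,A^{n-1}B]$ has full row rank. With unilateral inputs, $\V$ is controllable if and only if $[B,AB,\dots,A^{n-1}B]$ has rank $n$ and no real left eigenvector $q$ of $A$ satisfies $q^\T B\ge0$ \cite{Brammer}. In both cases the controllable weightings form an explicitly given semialgebraic set. Tarski's procedure \cite{Tarski} decides whether this set is nonempty, dense (equivalently, of full measure), or equal to the set of all weightings, with or without prescribed signs.
\end{myrem}

\begin{myrem}
We do not use Theorem~1 of \cite{Ancona}, which describes the reachable set as a polyhedral cone generated by generalized eigenvectors. That description fails in general. For a path of three nodes with unit weights, driven at its first node, the closure of the reachable set is the nonpolyhedral cone $\{x\ge0: x_2^2\le2x_1x_3\}$.
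\end{myrem}

\section{Encoding polynomial inequalities in a graph}\label{sec:circuit}

Consider a free response $\dot p_v=\sum_u w(u,v)p_u$ of a weighted graph, and call $p_v$ the \emph{signal} of node $v$. To \emph{attach} a node to $u_1,u_2,\dots$ by paths of lengths $d_1,d_2,\ldots\ge1$ is to add a new node, together with such paths leading to it, whose interior nodes are also new. Unless stated otherwise, new nodes have zero initial state. The old signals do not change, and the attached node has signal
\[
\sum_i w_iI^{d_i}p_{u_i}.
\]
Here $w_i$ is the product of the weights on the $i$-th path, so the $w_i$ are arbitrary and independent nonzero numbers. Paths with the same two endpoints will always have different lengths, so no parallel edges arise.

Let $\val{\cdot}$ be a linear functional defined on the signals and their repeated integrals. It will be specified in Section~\ref{sec:main}.

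\begin{mydef}
A \emph{track} is a sequence of functions $(f_j)_{j\ge j_0}$ such that $f_{j+1}=If_j$ and the signal of a designated node is a nonzero multiple of $f_{j_0}$. The functions $f_j$ with $j>j_0$ are its \emph{entries}. A \emph{register} is a pair of consecutive entries of a track, and we denote it by its values $(X,Y)=(\val{f_j},\val{f_{j+1}})$.
\end{mydef}

Some nodes will be declared \emph{check nodes}. We say that \emph{the checks pass} if $\val{p_v}=0$ for each of them. Check nodes express two kinds of constraint on entries.
\begin{itemize}
\item A \emph{zero constraint} is $\val{f_j}=0$. To express it, attach a check node to the node of the track by a path of length $j-j_0$.
\item A \emph{copy constraint} is $\val{f_{j+i}}=\gamma\val{g_{l+i}}$ for all $i\in J$, where $J$ is $\{0\}$, $\{0,1\}$ or $\{0,2\}$. To express it, attach a node to the nodes of the two tracks so that its signal is a nonzero multiple of $f_j-\gamma g_l$. Append to it a path of length $\max J$, and declare the nodes at distance $i\in J$ from it to be check nodes. The \emph{gain} $\gamma$ is determined by the new weights and can be any nonzero number.
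\end{itemize}

Suppose that a track $(\alpha_j)_{j\ge1}$ is given. We call it the \emph{memory}, and we call the numbers $a_j=\val{\alpha_j}$ its \emph{cells}. Attaching a node to the memory node by paths of lengths $1$ and $2$ creates a track $(\alpha_{j+1}-\lambda\alpha_j)_{j\ge2}$, with values
\[
b^\lambda_j=a_{j+1}-\lambda a_j .
\]
The \emph{parameter} $\lambda$ is determined by the new weights and can be any nonzero number. The same parameter acts on all the cells, which is what allows us to compute with it.

\begin{mylem}\label{lem:circuit}
Let a memory and $d\ge1$ registers $(X_i,Y_i)$, called sources, be given. Let $F_l(r,\eta)>0$ be a finite system of inequalities with integer polynomials $F_l$, where $r\in\Real^d$ and $\eta$ is a vector of auxiliary unknowns. One can compute an acyclic extension of the graph, called the circuit, which has check nodes, a parameter $\lambda_0$ and output registers. It uses the cells $a_5,\dots,a_K$, where $K$ depends only on the system, and it has the following properties.
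\begin{enumerate}[label=(\roman*)]
\item The check nodes can be ordered, and matched bijectively with $\alpha_5,\dots,\alpha_K$, as follows. For every weighting, the signal of each check node is a nonzero multiple of its own $\alpha_j$, plus a linear combination of source entries and of the $\alpha_j$ matched earlier. Thus, for given source values, exactly one choice of $a_5,\dots,a_K$ passes the checks. The output entries are linear combinations of $\alpha_5,\dots,\alpha_K$.
\end{enumerate}
Suppose further that all $X_i\neq0$, and let $r_i=Y_i/X_i$.
\begin{enumerate}[label=(\roman*),resume]
\item If the checks pass and $XY\ge0$ for every output $(X,Y)$, then $\lambda_0>0$ and there is $\eta$ such that $F_l(r/\lambda_0,\eta)>0$ for all $l$.
\item Suppose that there is $\eta$ such that $F_l(r,\eta)>0$ for all $l$, and let $R>0$. Then the weights of the circuit can be chosen so that the cell values determined in (i) are as small as desired and give $X\ne0$ and $Y=RX$ in every output.
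\end{enumerate}
\end{mylem}

\begin{proof}
We use four instructions. Each reads a register $(X,Y)$, imposes zero and copy constraints on the next unused cells $a_j,a_{j+1},\dots$, and produces a new register. Every copy constraint has its own gain.
\[
\begin{array}{l|l|l}
&\text{constraints}&\text{new register}\\ \hline
\textsc{clear}&a_j=\gamma X,\quad a_{j+1}=0&(a_j,a_{j+1})=\gamma(X,0)\\[3pt]
\textsc{sub}(\lambda)&a_j=0,\quad(a_{j+1},a_{j+2})=\gamma(X,Y)&(b^\lambda_j,b^\lambda_{j+1})=\gamma(X,Y-\lambda X)\\[3pt]
\textsc{add}(\lambda)&a_j=0,\quad(b^\lambda_j,b^\lambda_{j+1})=\gamma(X,Y)&(a_{j+1},a_{j+2})=\gamma(X,Y+\lambda X)\\[3pt]
\textsc{mul}(\lambda,\lambda')&(a_j,a_{j+1})=\gamma(X,Y),\quad b^\lambda_{j+1}=0,&(a_{j+3},a_{j+4})=\gamma\gamma'(X,Y\lambda/\lambda')\\
&(a_{j+3},a_{j+5})=\gamma'(a_j,a_{j+2}),\quad b^{\lambda'}_{j+4}=0&
\end{array}
\]
The last column follows from the constraints by substitution. For example, \textsc{mul} gives $a_{j+2}=\gamma\lambda Y$, then $a_{j+5}=\gamma\gamma'\lambda Y$, and then $a_{j+4}=a_{j+5}/\lambda'$.

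Create parameters $\lambda_0,\delta,\zeta,\xi_1,\dots,\xi_d$, and one parameter $\eta_j$ for each auxiliary unknown. A hat denotes division by $\lambda_0$. The \emph{content} of a register with $X\neq0$ is $Y/(\lambda_0X)$, so that the $i$-th source has content $\hat r_i$. When the checks pass, the instructions preserve $X\ne0$ and turn a content $z$ into
\[
0,\qquad z-\hat\lambda,\qquad z+\hat\lambda,\qquad z\hat\lambda/\hat\lambda',
\]
respectively. Since $\hat\lambda_0=1$, we can multiply or divide the content by any monomial $M$ in the hatted parameters. We can also add $\pm M$ to it: divide by $M$, add $\pm1$, and multiply by $M$. Starting from the sources, we can therefore obtain registers whose contents are
\begin{equation}\label{eq:E}
-\hat\zeta,\qquad \hat r_i-\hat\xi_i+\hat\delta,\qquad \hat\zeta(\hat r_i-\hat\xi_i-\hat\delta),\qquad 1-\hat\delta,\qquad F_l(\hat\xi,\hat\eta)-\hat\delta L_{F_l}(\hat\xi,\hat\eta),
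\end{equation}
for all $i$ and $l$. For each expression $E$ in \eqref{eq:E}, create a further parameter $\sigma_E$ and an output with content $\hat\sigma_E^2E-1$. Create one more parameter $\sigma_0$ and an output with content $\hat\sigma_0^2$. This completes the circuit.

\emph{Statement (i).} Read from left to right, each scalar constraint in the table involves exactly one new cell, with a nonzero coefficient. For \textsc{mul}, the order of the new cells is $j,j+1,j+2,j+3,j+5,j+4$. The signal of the corresponding check node is a nonzero multiple of the same combination of entries. The claim on the outputs is visible in the last column.

\emph{Statement (ii).} The condition $XY\ge0$ means that $\lambda_0$ times the content is nonnegative. The last output gives $\lambda_0>0$, and the others then give $E>0$ for every $E$ in \eqref{eq:E}. Hence $|\hat r_i-\hat\xi_i|<\hat\delta<1$, and \eqref{eq:lip} yields $F_l(\hat r,\hat\eta)>0$.

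\emph{Statement (iii).} Take $\lambda_0=1$, $\zeta=-1$ and $\delta>0$ small. Give the parameters $\xi_i,\eta_j$ nonzero values so close to the given solution that every $E$ is positive. Set $\sigma_E^2=(R+1)/E$ and $\sigma_0^2=R$, so that every output has content $R$. Give gain $\gamma_0$ to the copy constraints that read a source, and gain $1$ to the others. The cells are then proportional to $\gamma_0$, which is an arbitrary nonzero number, whereas the contents do not depend on it.
\end{proof}

\section{Undecidability of unilateral controllability of a node subset}\label{sec:main}

\subsection{Controllability for some weights}

\begin{mythm}\label{thm:main}
From $D\in\mathbb Z[y_1,\dots,y_k]$, one can compute a directed graph $\G$, a node $o$ and a subset $\V_s$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item the only cycles of $\G$ are $k+1$ disjoint cycles of length two;
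\item with $B=[\e_o,-\e_o]$, $\V_s$ is unilaterally controllable for every weighting;
\item with $B=\e_o$, $\V_s$ is structurally unilaterally controllable if and only if $D$ is solvable.
\end{enumerate}
Consequently, structural unilateral controllability of a node subset is undecidable, and many-one equivalent to the halting problem. This holds even for one input and graphs whose only cycles are ten disjoint cycles of length two.
\end{mythm}

Each cycle will be an oscillator. To return $\V_s$ to zero, an input will have to act on the oscillators almost like one impulse, after which each of them completes almost a whole number of periods. The circuit checks this, and checks that these numbers form a zero of $D$.

\begin{proof}
\emph{Step 1: the graph.} The signals are the components of the impulse response $p(t)=e^{At}\e_o$. Node $o$ has no incoming edges, so it carries the track $(\psi_j)_{j\ge0}$. Attach the memory node to $o$ by paths of lengths $1$ and $2$. It carries the track
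\[
\alpha_j=\psi_{j+1}-R\psi_j,\qquad j\ge1,
\]
where $R\ne0$ is determined by the weights.

For $i=0,\dots,k$, add nodes $v_i,v_i'$ and edges $(o,v_i)$, $(v_i,v_i')$, $(v_i',v_i)$. Let $\kappa_i=-w(v_i,v_i')w(v_i',v_i)$. The signal of $v_i$ is a nonzero multiple of the solution $\varphi_{i,1}$ of $\ddot\varphi+\kappa_i\varphi=0$, $\varphi(0)=0$, $\dot\varphi(0)=1$. It defines a track $(\varphi_{i,j})_{j\ge1}$, and integration gives
\begin{equation}\label{eq:osc}
\varphi_{i,j}+\kappa_i\varphi_{i,j+2}=\psi_j,\qquad j\ge1 .
\end{equation}
With $\omega_i=\sqrt{|\kappa_i|}$, the function $\omega_i^2\varphi_{i,2}$ equals $1-\cos\omega_it$ if $\kappa_i>0$, and $\cosh\omega_it-1$ otherwise. In either case $\varphi_{i,j}$ is positive almost everywhere for $j\ge2$.

Write $\mu_j=\val{\psi_j}$ and $s_{i,j}=\val{\varphi_{i,j}}$. The sources are
\[
(\mu_2,\mu_3),\quad(\mu_3,\mu_4),\quad(s_{i,j},s_{i,j+1})\qquad(0\le i\le k,\ 2\le j\le4).
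\]
The following quantities are functions of the source ratios $r$:
\begin{gather*}
\bar t=\frac{3\mu_3}{\mu_2},\qquad \bar v=\frac{12\mu_4}{\mu_2}-\bar t^{\,2},\qquad
\Delta_i=\frac{\mu_3}{\mu_2}\frac{s_{i,4}}{s_{i,2}}-\frac{s_{i,5}}{s_{i,2}},\\
\bar\kappa_i=\frac1{\Delta_i}\Big(\frac{s_{i,3}}{s_{i,2}}-\frac{\mu_3}{\mu_2}\Big),\qquad Z_i=1+\bar\kappa_i\frac{s_{i,4}}{s_{i,2}} .
\end{gather*}
From \eqref{eq:osc} we get $\mu_3(s_{i,2}+\kappa_is_{i,4})=\mu_2(s_{i,3}+\kappa_is_{i,5})$. Hence, whenever the ratios are defined,
\begin{equation}\label{eq:read}
\kappa_i\Delta_i=\frac{s_{i,3}}{s_{i,2}}-\frac{\mu_3}{\mu_2};\qquad\text{if }\Delta_i\neq0,\text{ then }\bar\kappa_i=\kappa_i\text{ and }Z_i=\frac{\mu_2}{s_{i,2}} .
\end{equation}

Take auxiliary unknowns $y_1,\dots,y_k,\eps,c$, and put $y_0=1$. Our system consists of \eqref{eq:dio}, $3<c<4$, and, for $i=0,\dots,k$,
\begin{equation}\label{eq:sys}
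\Delta_i^2>0,\qquad\bar\kappa_i>0,\qquad\Big|\frac{\bar\kappa_i\bar t^{\,2}}4-c^2y_i^2\Big|<\eps,\qquad Z_i\Big(\eps^2-\frac{\bar\kappa_i\bar v}4\Big)>25y_i^2 .
\end{equation}
Multiplying by $4\Delta_i^2$ turns these into strict integer polynomial inequalities. The system is invariant under multiplication of $r$ by a positive number, because $\bar t,\bar v,\Delta_i,\bar\kappa_i,Z_i$ are homogeneous in $r$ of degrees $1,2,3,-2,0$.

Add the circuit of Lemma~\ref{lem:circuit} for this system, and let $\ell$ be its number of outputs. For the $l$-th output $(X,Y)$, add the copy constraint
\begin{equation}\label{eq:out}
(\mu_{K+2l},\mu_{K+2l+1})=\gamma_l(X,Y),\qquad l=1,\dots,\ell .
\end{equation}
Let $N=K+2\ell+1$, and let $\V_s$ be the set of all check nodes. Statement (i) holds by construction.

\medskip\noindent\emph{Step 2: the signals of $\V_s$ are linearly independent for every weighting.} Let $\W$ be the span of $\psi_0,\dots,\psi_4$ and of the $\varphi_{i,j}$ with $j\le5$. It contains the source entries. The operator $\partial_t^5\prod_i(\partial_t^2+\kappa_i)$ annihilates $\W$, and it is injective on the span of $\psi_5,\psi_6,\dots$, since all $\kappa_i\ne0$. Thus $\psi_5,\psi_6,\dots$ are independent modulo $\W$.

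The functions $\alpha_5,\dots,\alpha_K,\psi_{K+2},\dots,\psi_N$ lie in their span and have distinct degrees, so they too are independent modulo $\W$. By Lemma~\ref{lem:circuit}(i) and \eqref{eq:out}, the signals of $\V_s$ are obtained from them, modulo $\W$, by an invertible triangular transformation. This proves the claim. Statement (ii) follows, since an obstruction for $[\e_o,-\e_o]$ would satisfy $q^\T p\equiv0$.

\medskip\noindent\emph{Step 3: controllability implies solvability.} Fix a weighting for which $\V_s$ is unilaterally controllable with $B=\e_o$. By Lemma~\ref{lem:obs}, $-\int_0^1Cp(t)\,dt$ is a nonnegative combination of finitely many vectors $Cp(t)$. Hence there is a positive measure $\rho$, equal to Lebesgue measure on $[0,1]$ plus finitely many atoms, with $\int Cp\,d\rho=0$.

Set $\val f=\int f\,d\rho$. The checks pass, and $\mu_j,s_{i,j}>0$ for $j\ge2$. By \eqref{eq:out}, every output has $XY>0$. Lemma~\ref{lem:circuit}(ii) and scale invariance show that the system of Step~1 holds at the actual source ratios, for some $y,\eps,c$. In particular, $\kappa_i=\bar\kappa_i>0$.

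Under the probability measure $\psi_2\,d\rho/\mu_2$ on $(0,\infty)$, the variable $t$ has mean $\bar t$ and variance $\bar v$. Fix $i$, and put $\theta=\omega_it/2$ and $\bar\theta_i=\omega_i\bar t/2$. As $\varphi_{i,2}=\psi_2\sinc^2\theta$, the mean of $\sinc^2\theta$ is $s_{i,2}/\mu_2=1/Z_i$. The last inequality in \eqref{eq:sys} therefore says that the mean of
\[
(\theta-\bar\theta_i)^2+25y_i^2\sinc^2\theta
\]
is less than $\eps^2$. So there is $\theta>0$ with $|\theta-\bar\theta_i|<\eps$ and $|\sin\theta|<\eps\theta/(5y_i)$.

Since $cy_i>1$, the third inequality in \eqref{eq:sys} gives $|\bar\theta_i-cy_i|<\eps$. Thus $\theta<4y_i+2\eps<5y_i$, and $|\sin\theta|<\eps$. The distance from $\theta$ to $\pi\mathbb Z$ is at most $\frac\pi2|\sin\theta|<2\eps$, so there is an integer $\nu_i$ such that
\begin{equation}\label{eq:near}
|\bar\theta_i-\pi\nu_i|<3\eps,\qquad|cy_i-\pi\nu_i|<4\eps .
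\end{equation}
For $i=0$ this forces $\nu_0=1$ and $|c-\pi|<4\eps$. For $i\ge1$ it then gives $\pi|y_i-\nu_i|<4\eps(y_i+1)<12\eps y_i$. By Lemma~\ref{lem:round}, $(\nu_1,\dots,\nu_k)$ is a zero of $D$ in positive integers.

\medskip\noindent\emph{Step 4: solvability implies controllability.} Let $\nu$ be a zero of $D$ in positive integers, and let $\nu_0=1$. Choose the oscillator weights so that $\kappa_i=(2\pi\nu_i)^2$. We will choose the other weights, and a positive measure, so that the checks pass.

The functions in Step~2 are analytic, so $\psi_5,\dots,\psi_N$ remain independent modulo $\W$ on $[0,1]$. Hence there are bounded functions $\chi_5,\dots,\chi_N$, supported on $[0,1]$, that are orthogonal to $\W$ and satisfy $\int\chi_j\psi_j=1$ and $\int\chi_j\psi_l=0$ for $l\ne j$, $5\le l\le N$. For $R>1$, define
\[
\val f_R=f(1)+R^{-9/2}\int_0^\infty f(R\tau)\Big(e^{-\tau}-\sum_{j=5}^N\frac{R^{9/2-j}}{j!}\chi_j(\tau)\Big)d\tau .
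\]
For large $R$ the bracket lies between $e^{-\tau}/2$ and $2e^{-\tau}$, so this is integration against a positive measure. Direct substitution gives
\begin{equation}\label{eq:geo}
\val{\psi_j}_R=R^{j-9/2},\qquad5\le j\le N .
\end{equation}
On the other hand, every $f\in\W$ is $O(1+t^4)$, so $\val f_R\to f(1)$ as $R\to\infty$.

Evaluate the sources with $\val\cdot_R$, and let $R\to\infty$. Then $\mu_j\to1/j!$ for $j\le4$, so $\bar t\to1$ and $\bar v\to0$. Moreover, $s_{i,2}\to0^+$ and $s_{i,3}\to1/\kappa_i$. By \eqref{eq:read}, eventually $\Delta_i\ne0$ and $\bar\kappa_i=\kappa_i$, and $Z_i\to+\infty$. Take $y=\nu$, $c=\pi$ and a fixed $\eps$ as in Lemma~\ref{lem:round}. The system of Step~1 then holds for all large $R$. Fix such an $R$, and realize it by the weights of the paths to the memory node.

Choose the circuit weights by Lemma~\ref{lem:circuit}(iii), with this $R$ and these source values. Let $a_5^*,\dots,a_K^*$ be the required cell values, and put $a_j^*=0$ for $K<j<N$. Define $c_5=0$, $c_{j+1}=Rc_j+a_j^*$, and
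\[
\val f=\val f_R+\sum_{j=5}^Nc_j\int_0^1f\chi_j\,dt .
\]
The density in $\val\cdot_R$ is bounded away from zero on $[0,1]$, and the $a_j^*$ can be made as small as desired. We may thus assume that $\val\cdot$ is still integration against an atom at $1$ plus a positive density on $[0,\infty)$.

The source values have not changed, since the $\chi_j$ are orthogonal to $\W$. By \eqref{eq:geo},
\[
a_j=\mu_{j+1}-R\mu_j=a_j^*,\qquad 5\le j<N .
\]
Hence the checks of the circuit pass, and each output has the form $(X,RX)$ with $X\ne0$. Also, $\mu_{K+2l+1}=R\mu_{K+2l}>0$, so the gains $\gamma_l$ can be chosen to satisfy \eqref{eq:out}.

We now have $\val{p_v}=0$ for all $v\in\V_s$. If $q$ were an obstruction, the continuous nonnegative function $q^\T p$ would have zero integral, and so would vanish identically. This contradicts Step~2. Lemma~\ref{lem:obs} completes the proof of (iii).

\medskip\noindent\emph{Step 5: equivalence with the halting problem.} Taking $k=9$ reduces the halting problem to ours. Conversely, one can enumerate rational weightings and finite sets of rational times. By openness, every positive instance satisfies Lemma~\ref{lem:obs}(iii) for one of these choices. That condition is stable under perturbation, so it can be certified from sufficiently accurate approximations of the matrix exponentials. The positive instances are therefore recursively enumerable.
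\end{proof}

Theorem~\ref{thm:main} has direct consequences for design. Let $m^\star(\G,\V_s)$ be the least number of columns of a matrix $B$, as in Assumption~\ref{ass}, that makes $\V_s$ structurally unilaterally controllable.

\begin{mycor}\label{cor:two}
There is an algorithm that, given $(\G,\V_s)$, returns a matrix $B$ with at most $2m^\star$ columns that makes $\V_s$ structurally unilaterally controllable. No algorithm always returns one with fewer than $2m^\star$ columns, and $m^\star$ is not computable.
\end{mycor}
\begin{proof}
By Remark~\ref{rem:dec}, exhaustive search finds a smallest set of nodes at which unconstrained inputs make $\V_s$ controllable for some weighting. This set has at most $m^\star$ elements. Placing two opposite inputs at each of them proves the first claim.

In the graph of Theorem~\ref{thm:main}, let $v$ be the check node of a constraint $a_j=0$. From any node other than $o$, there is at most one walk to $v$. For a single input at such a node, the impulse response of $v$ is zero or a monomial, so $\e_v$ or $-\e_v$ is an obstruction. The choices $B=\e_o$ and $B=-\e_o$ are equivalent, by changing the sign of $q$. Hence $m^\star=1$ if $D$ is solvable, and $m^\star=2$ otherwise. An algorithm using fewer than $2m^\star$ columns would return a single column exactly when $D$ is solvable.
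\end{proof}

\begin{mycor}\label{cor:weights}
There is no computable function $f$ such that every structurally unilaterally controllable subset of an $n$-node graph with one input is unilaterally controllable for a weighting with $\max|w|/\min|w|\le f(n)$.
\end{mycor}
\begin{proof}
In Step~3 we have $\bar\theta_i/\bar\theta_0=\omega_i/\omega_0\le\max|w|/\min|w|$. By \eqref{eq:near}, every solvable $D$ would then have a zero in positive integers with $\nu_i\le2f(n)+1$. Solvability would be decidable by a finite search.
\end{proof}

\subsection{Controllability for almost all weights and for all weights}

We now apply the same circuit to the adjoint network, so that a zero of $D$ produces an obstruction.

\begin{mythm}\label{thm:signed}
From $D\in\mathbb Z[y_1,\dots,y_k]$, one can compute a signed directed graph, a matrix $B$ as in Assumption~\ref{ass}, and a subset $\V_s$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
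\item if $D$ is not solvable, $\V_s$ is unilaterally controllable for every weighting;
\item if $D$ is solvable, $\V_s$ fails to be unilaterally controllable on a nonempty open set of weightings.
\end{enumerate}
Consequently, for signed graphs with an unrestricted number of inputs, unilateral controllability of a node subset for almost all weightings is undecidable, and so is its unilateral controllability for all weightings.
\end{mythm}

\begin{proof}
\emph{Step 1: the graph.} We describe the graph with its edges reversed, whose free response is $p(t)=e^{A^\T t}q$. Call the nodes of $\V_s$ \emph{free}, since only these may have a nonzero initial state. To \emph{guard} $v$ is to add the column $\e_v$ to $B$, and to \emph{clamp} $v$ is to add both $\e_v$ and $-\e_v$. An obstruction is thus a nonzero initial state, supported on the free nodes, for which all guarded signals are nonnegative and all clamped signals vanish. A \emph{constant node} is a free node without incoming edges.

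We use the functional $\val f=f^{(K)}(0)$, where $K$ is the index given by Lemma~\ref{lem:circuit} for the system in item (d) below. That system does not depend on $K$. For a polynomial $f$ and $0\le j\le K$, the number $\val{I^{K-j}f}$ is the coefficient of $\psi_j$ in $f$. The graph has the following parts.

\begin{enumerate}[label=(\alph*)]
\item There is a guarded constant node $o$. For $i=1,\dots,k$, there is a cycle of two nodes whose edges have opposite signs, with no other incoming edges. Exactly one of its nodes, $z_i$, is free. Its signal is $q_{z_i}\cos\omega_it$, with $\omega_i>0$.

\item For each $i$ and $l=1,\dots,4$, attach a free node to $o$ by paths of lengths $1$ and $2$. Omitting the indices $i,l$, its signal is $g=g_0+g_1\psi_1+g_2\psi_2$. Here $g_0$ is its initial state, and $g_1,g_2$ equal $q_o$ times arbitrary nonzero numbers. On the track $(I^jg)_{j\ge0}$, take the registers $(g_2,g_1)$ and $(g_1,g_0)$ as sources, and add the copy constraint $g_0=\gamma g_1$.

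Add also a guarded \emph{probe} node, with a positive edge from this node and an edge of sign $(-1)^{l+1}$ from $z_i$. Dividing the signal of the probe by a positive multiple of $t$, its guard reads
\begin{equation}\label{eq:probe}
Q_{il}(t)+(-1)^{l+1}c_{il}\,q_{z_i}\sinc(\omega_it)\ge0\qquad(t\ge0),
\end{equation}
where $Q_{il}(t)=g_0+g_1t/2+g_2t^2/6$ and the weights determine an arbitrary $c_{il}>0$.

\item Attach the memory node to new constant nodes $u_5,\dots,u_K$, using a path of length $K-j+1$ from $u_j$. Its signal is $\alpha_1=\sum_jw_jq_{u_j}\psi_{K-j+1}$, so $a_j=w_jq_{u_j}$.

\item The coefficients of $\widetilde Q_{il}=Q_{il}/g_2$ are polynomials in the source ratios. Add the circuit for the system formed by \eqref{eq:dio} and, for $i=1,\dots,k$,
\begin{equation}\label{eq:sys2}
\begin{gathered}
\widetilde Q_{i1}(0)<0,\qquad\widetilde Q_{i1}\Big(\frac1{y_i+\eps}\Big)<0,\qquad\widetilde Q_{i2}\Big(\frac1{y_i-\eps}\Big)<0,\\
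\widetilde Q_{i3}(\tau_i)<0,\qquad\widetilde Q_{i4}(\tau_i')<0,\qquad|\tau_i-1|<\eps,\qquad|\tau_i'-1|<\eps .
\end{gathered}
\end{equation}
The auxiliary unknowns are $y,\eps,\tau,\tau'$. The denominators, which are positive by \eqref{eq:dio}, are cleared.

\item For each output $(X,Y)$, attach a guarded node to two new constant nodes by paths of lengths $1$ and $2$. Its signal is $f_1\psi_1+f_2\psi_2$, where $f_1,f_2$ are nonzero multiples of the two new initial states. Its guard holds exactly when $f_1,f_2\ge0$. Add the copy constraint $(f_2,f_1)=\gamma(X,Y)$.

\item No cycle leads to a check node $v$. Hence $p_v$ is a polynomial, of degree at most the length $d_v$ of the longest path ending at $v$. Attach a clamped node to $v$ by an edge, and to new constant nodes by paths of lengths $j+1$, one for each $j\in\{0,\dots,d_v\}\setminus\{K\}$. This clamp holds exactly when $\val{p_v}=0$ and the new constant nodes take the unique values that cancel the other coefficients of $p_v$.
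\end{enumerate}

For the moment, leave all other edge signs unspecified. For any weighting, the clamps form a triangular linear system in the initial states. Given $q_o$, it determines successively the numbers $g_0$, the cells (by Lemma~\ref{lem:circuit}(i)), the numbers $f_1,f_2$, and the constant nodes in (f). So the clamps hold exactly when every free coordinate other than the $q_{z_i}$ is a certain multiple of $q_o$. These multiples depend continuously on the weights.

\medskip\noindent\emph{Step 2: an obstruction implies solvability.} Let $q$ be an obstruction for some weighting. If $q_o=0$, only the $q_{z_i}$ can be nonzero, and \eqref{eq:probe} with $Q_{il}=0$ forces these to vanish too. Hence $q_o>0$, and $g_1,g_2\ne0$. Letting $t\to\infty$ in \eqref{eq:probe} gives $g_2>0$. The checks pass by (f), and every output has $XY\ge0$ by (e).

By Lemma~\ref{lem:circuit}(ii), $\lambda_0>0$, and \eqref{eq:dio} and \eqref{eq:sys2} hold at the ratios $r/\lambda_0$. Replacing $r$ by $r/\lambda_0$ turns $\widetilde Q_{il}(\tau)$ into $\widetilde Q_{il}(\lambda_0\tau)/\lambda_0^2$. Thus $Q_{il}(\lambda_0\tau)<0$ at the points $\tau$ listed in \eqref{eq:sys2}.

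Put $\Omega_i=\lambda_0\omega_i/\pi$. By convexity, $Q_{i1}(\lambda_0\tau)<0$ for $0<\tau\le1/(y_i+\eps)$. The first probe then gives $q_{z_i}\sin(\pi\Omega_i\tau)>0$ on this interval, so $q_{z_i}>0$ and $\Omega_i<y_i+\eps$. The second probe gives $\sin(\pi\Omega_i/(y_i-\eps))<0$, so $\Omega_i>y_i-\eps$. The last two give
\[
\sin(\pi\Omega_i\tau_i)>0>\sin(\pi\Omega_i\tau_i').
\]
Hence $\nu_i=\Omega_i\tau$ is an integer for some $\tau$ with $|\tau-1|<\eps$. We obtain $|\nu_i-y_i|<\eps(\Omega_i+1)<5\eps y_i$, and $D$ is solvable by Lemma~\ref{lem:round}.

\medskip\noindent\emph{Step 3: solvability implies obstructions on an open set.} Let $\nu$ be a zero of $D$ in positive integers. Take $y=\nu$, $\eps$ as in Lemma~\ref{lem:round}, $\omega_i=\pi\nu_i$, and $q_o=q_{z_i}=c_{il}=1$. We seek quadratics $Q_{il}$, with nonzero coefficients and positive leading coefficient, that satisfy \eqref{eq:sys2} and make \eqref{eq:probe} strict.

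For $l=1$ we use the inequality $\sin\theta\ge\theta(1-\theta/\pi)$, valid for $\theta\ge0$. On $[0,\pi/2]$ it follows from $\sin\theta\ge\theta-\theta^3/6$, on $[\pi/2,\pi]$ from symmetry, and on $[\pi,\infty)$ from $\sin\theta\ge\pi-\theta$. It shows that
\[
Q_{i1}(t)=\nu_it-1+\beta(1+t^2)
\]
has the required properties for small $\beta>0$.

Since $\sin\omega_it$ changes sign at $t=1$, we can choose $\tau_i,\tau_i'$ within $\eps$ of $1$ such that $\sin\omega_i\tau_i>0>\sin\omega_i\tau_i'$. For $l=2,3,4$, let $t_0$ be $1/(\nu_i-\eps)$, $\tau_i$, $\tau_i'$, respectively. The bounded continuous function $h(t)=(-1)^{l+1}\sinc(\omega_it)$ is positive at $t_0$. Hence
\[
Q_{il}(t)=M(t-t_0)^2-h(t_0)/2
\]
has the required properties for large $M$.

Realize these quadratics by the weights in (b). Choose the circuit weights by Lemma~\ref{lem:circuit}(iii) with $R=1$, and the gains in (e) so that $f_1=f_2=1$. Solving the clamps gives an obstruction.

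Now perturb all the weights, keep $q_o=q_{z_i}=1$, and solve the clamps again. For small perturbations, $f_1$ and $f_2$ remain positive. The inequalities \eqref{eq:probe} also persist. For large $t$ this holds uniformly, because the leading coefficients are positive and $\sinc$ is bounded. On the remaining compact interval it holds because the inequalities were strict. So an obstruction exists for all nearby weightings.

\medskip\noindent\emph{Step 4: the remaining signs.} Take the disjoint union of one copy of the construction for each way of signing the unspecified edges. The union has an obstruction if and only if one of its copies has one. Statements (i) and (ii) now follow from Steps~2 and~3 and Lemma~\ref{lem:obs}.
\end{proof}

\subsection*{Illustration on a sample network}

The arithmetic behind these results is already visible with five nodes. Consider the graph
\[
1\longrightarrow2\rightleftarrows3\longrightarrow4\rightleftarrows5,\qquad B=\e_1,\qquad\V_s=\{5\}.
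\]
Suppose that both cycles have a negative product of weights, so that they oscillate, and that their frequencies satisfy $\omega_1<\omega_2$. The transfer function to node $5$ is proportional to $1/\big(s(s^2+\omega_1^2)(s^2+\omega_2^2)\big)$. Its impulse response is therefore proportional to
\[
\varrho^2\sin^2\theta-\sin^2(\varrho\theta),\qquad\varrho=\omega_2/\omega_1,\quad\theta=\omega_1t/2 .
\]
If $\varrho$ is an integer, this function is nonnegative, because $|\sin\varrho\theta|\le\varrho|\sin\theta|$. Otherwise, it is positive at $\theta=\pi/2$ and negative at $\theta=\pi$. By Lemma~\ref{lem:obs}, node $5$ is unilaterally controllable if and only if $\omega_2/\omega_1$ is not an integer. The set of controllable weightings is thus not semialgebraic, in contrast with both cases of Remark~\ref{rem:dec}.

\section{Conclusions}

We have shown that no algorithm can tell from the graph of a continuous-time linear network whether a node subset can be made controllable by one unilateral input. For signed graphs with several inputs, the same is true of controllability for almost all weights and for all weights. Either feature alone, a partial target or a sign constraint on the inputs, leaves these questions decidable. When both are present, every effective graph condition on general directed networks must fail to be necessary or fail to be sufficient, and two is the best possible approximation factor for the structural minimum number of inputs.

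Our reductions use node subsets of unbounded size and graphs without self-loops, and the weights are part of the question. They do not settle the problem for undirected graphs, for a bounded number of target nodes, or for one prescribed rational weighting. These restricted settings are natural places to look for exact criteria.

\end{document}
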